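\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newtheorem{assumptions}{Assumptions}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\gap}{\mathcal{E}_{\mathrm{gap}}}
\newcommand{\worst}{\mathcal{E}^{\star}_n}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Quant}{\mathrm{Quant}}
\allowdisplaybreaks

\title{The Optimal Mutual Information Bound on the Testing Gap\\ of the Cross-Entropy, for Every Decoder}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a trained classifier is evaluated on a new distribution, its empirical cross-entropy differs from the expected one by a testing gap. Vera, Piantanida and Rey Vega bounded this gap through the mutual information between inputs and representations, for bounded losses and representation spaces of finite volume. In this paper we find the best bound of this kind. It assumes only a finite risk and needs no quantization of the input. For every decoder and every joint law of labels and representations, it matches the worst gap allowed by the information up to a universal constant. This holds at every confidence level of at least 95\%, once each class is expected three times among the $n$ samples and the information given the label is at least of order $\log(n)/n$. For losses of finite variance we also obtain the exact asymptotic constant, which is given by a distortion-rate function. For the Bayes decoder, the factor multiplying the square root of the conditional information is $\sqrt{\log(n)/n}$, and it cannot be reduced.
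\end{abstract}

\section{Introduction}

Classifiers are often deployed on data whose law differs from the one seen in training. Their risk must then be estimated again, usually from a small labeled sample, and one needs to know how far this estimate can be trusted. For a classifier made of a stochastic encoder and a soft decoder, the Information Bottleneck principle \citep{tishby} suggests that the answer depends on how much information the representation $U$ keeps about the input $X$.

\citet{vera19} gave a result in this direction, building on \citet{shamir} and on the robustness approach of \citet{xumannor}. Suppose that the representation space $\mathcal U$ has finite volume and that the infimum $\eta$ of the decoder probabilities is positive. Their Theorem~1 states that, with probability at least $1-\delta$ over $n$ testing samples,
\begin{equation}\label{eq:source}
\gap\le \inf_{K}\Big\{2\epsilon(K)+A_\delta\, r(K)\sqrt{\I(X;U)}\,\frac{\log n}{\sqrt n}+\frac{D_\delta h_K+C_\delta}{\sqrt n}\Big\}+\mathcal O\Big(\frac{\log n}{n}\Big).
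\end{equation}
Here the input is quantized into $K$ cells for each label, $\epsilon(K)$ is the resulting error in the loss, and $1/r(K)$ is the smallest cell probability. The term $h_K$ is the Hellinger distance between the decoder and the Bayes decoder of the quantized model. The constant $C_\delta$ grows linearly with $\mathrm{Vol}(\mathcal U)$, and $D_\delta=\eta^{-1/4}\sqrt{8(|\Y|+4)/\delta}$.

\citet{vera23} extended this approach to trained variational classifiers, again with an input quantization and a factor $\log(n)/\sqrt n$. \citet{kawaguchi} proved bounds of the form $\tilde{\mathcal O}(\sqrt{(\I(X;U|Y)+1)/n})$ for bounded losses and a fixed encoder, and stressed the advantage of conditioning on the label $Y$. \citet{dong} worked with entropies of the loss instead of the information in the representation. These papers also treat models fitted to the sample, which we do not. We know of no result showing that any of these bounds has the right dependence on the information for a given decoder.

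A second line of work concerns changes of measure. For sub-Gaussian losses, the relative entropy controls the squared change of an expectation \citep{bobkov,russo,xuraginsky}. The weighted Pinsker inequalities of \citet{bolley} cover functions with exponential moments, and heavier tails have been treated by changing the divergence \citep{zhang}. The cross-entropy, however, is unbounded in most models, and with a log-normal encoder it may have no exponential moment. We ask what Shannon information says about the gap when the loss has an arbitrary law.

\subsection{Our Contribution}

Theorem~\ref{thm:main} answers this question. We give each value of the loss a price, essentially the logarithm of its inverse tail probability within its class, and we use $\I(X;U|Y)$ as a budget. Apart from the fluctuation of the label frequencies, the gap obeys a truncated Chernoff bound in which only the values that can be bought with this budget are counted. The theorem includes a converse for each decoder and each law of $(U,Y)$ separately. In the range of the converse, no bound based on these two objects and on an upper bound for the mutual information can be smaller by more than a universal factor.

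Theorem~\ref{thm:exact} identifies the exact limit of $\sqrt n$ times the worst gap. Corollaries~\ref{cor:tails} and~\ref{cor:hell} give closed forms. The second one implies \eqref{eq:source} up to a universal constant when $\mathrm{Vol}(\mathcal U)\ge1$. It has no quantization term, no volume and no $\log n$, and its dependence on $\eta$, $\delta$ and $|\Y|$ is logarithmic.

Section~\ref{sec:model} describes the model. Section~\ref{sec:bounds} states and discusses the bounds, Section~\ref{sec:enc} applies them to three common encoders, and Section~\ref{sec:conc} concludes. All proofs are in the Appendix.

\section{Representation Model and Testing Gap}\label{sec:model}

Inputs and representations take values in standard Borel spaces $\mathcal X$ and $\mathcal U$, and labels in a finite set $\Y$ with $|\Y|\ge2$. A classifier consists of an encoder $q_{U|X}$ and a decoder $Q_{\hat Y|U}$. Let $p_{XY}$ be the testing law and let $(X,Y,U)\sim p_{XY}\,q_{U|X}$. The pointwise loss, the cross-entropy loss and the risk are
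\begin{equation}
F:=-\log Q_{\hat Y|U}(Y|U),\qquad \ell(X,Y):=\E[F|X,Y],\qquad \mathcal L:=\E F .
\end{equation}
As in \citet{vera19}, training is over before the i.i.d.\ testing samples $(X_i,Y_i)_{i=1}^n$ are drawn. The classifier is thus fixed, and the training law may be arbitrary.

\begin{defn}[Testing gap]
The testing gap is $\gap:=\big|\frac1n\sum_{i=1}^n\ell(X_i,Y_i)-\mathcal L\big|$.
\end{defn}

For a nonnegative random variable $\zeta$, write $\Quant_\delta(\zeta):=\min\{t\ge0:\PP(\zeta>t)\le\delta\}$. A bound on $\zeta$ that holds with probability $1-\delta$ is the same as a bound on this quantile. The following benchmark is the smallest bound that an information constraint can give.

\begin{defn}[Worst gap at information $J$]
Fix the decoder and the law $P_{UY}$. For $J\in[0,\infty]$, let $\mathcal C(J)$ be the class of models $(\mathcal X,p_{XY},q_{U|X})$ that induce $P_{UY}$ and satisfy $\I(X;U|Y)\le J$. Set
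\begin{equation}
\worst(\delta,J):=\sup_{\mathcal C(J)}\Quant_\delta(\gap).
\end{equation}
\end{defn}

\begin{rem}
All models in $\mathcal C(J)$ have the same risk, the same Bayes decoder and the same $\I(Y;U)$. Since $\I(X;U)=\I(Y;U)+\I(X;U|Y)$, constraining $\I(X;U|Y)$ is here equivalent to constraining $\I(X;U)$. In the upper bounds one may always take $J=\I(X;U)$, or any variational upper bound on it.
\end{rem}

\section{Optimal Information-Theoretic Bounds on the Gap}\label{sec:bounds}

\begin{assumptions}\label{ass}
The risk $\mathcal L$ is finite. Labels of probability zero are discarded, so that $P_{\min}:=\min_yP_Y(y)>0$.
\end{assumptions}

Let $m(y):=\E[F|Y=y]$. We define the deviation of the loss within its class, its rank and its price by
\begin{equation}
G:=|F-m(Y)|,\qquad T:=t_Y(G),\qquad R:=\log(e/T),
\end{equation}
where $t_y(g):=\PP(G\ge g|Y=y)$. For a nonnegative function $\Phi$ of $(U,Y)$, its \emph{mean under budget $J$} is
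\begin{equation}\label{eq:M}
\M_J[\Phi]:=\sup\big\{\E[w\,\Phi]:\ w=w(U,Y)\in[0,1],\ \E[wR]\le J\big\}.
\end{equation}
This is a fractional knapsack problem, in which outcomes are kept in decreasing order of $\Phi/R$ until the budget is spent.

\begin{thm}[Optimal information-theoretic bound]\label{thm:main}
Let Assumptions~\ref{ass} hold, let $n\ge1$, $\delta\in(0,1)$ and $J\in[0,\infty]$, and put $L_\delta:=\log(6/\delta)$. If $\I(X;U|Y)\le J$, then with probability at least $1-\delta$,
\begin{equation}\label{eq:main}
\gap\le\Lambda_n(\delta/3)+6\,\Psi_n(\delta,J),
\end{equation}
where
\begin{align}
\Lambda_n(\delta)&:=\Quant_\delta\Big(\Big|\frac1n\sum_{i=1}^nm(Y_i)-\mathcal L\Big|\Big),\\
\Psi_n(\delta,J)&:=\inf_{\lambda,b>0}\Big\{\frac1\lambda\log\Big(1+\M_J\big[\cosh(\lambda(G\wedge b))-1\big]\Big)+\frac{L_\delta}{\lambda n}+\frac{\E(G-b)_+}{\delta}\Big\}.\label{eq:Psi}
\end{align}
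Conversely, suppose that
\begin{equation}\label{eq:range}
\delta\le1/20,\qquad nP_{\min}\ge42\,\delta,\qquad nJ\ge11\,\delta\log(n/\delta).
\end{equation}
Then, for every decoder and every $P_{UY}$ satisfying Assumptions~\ref{ass},
\begin{equation}\label{eq:converse}
\worst(\delta,J)\le\Lambda_n(\delta/3)+6\,\Psi_n(\delta,J)\le C_0\,\worst(\delta,J),
\end{equation}
where $C_0$ is a universal constant. One may take $C_0=16000$.
\end{thm}

The proof is in Appendix~\ref{app:main}. We comment on each ingredient.
\begin{itemize}
\item $\Lambda_n$: This is the quantile of the gap when the encoder depends on the input only through the label. No reduction of $\I(X;U|Y)$ can remove it. It is zero when all classes have the same risk.
\item $J$: The information enters only through \eqref{eq:M}. Since $R\ge1$, we have $\Psi_n\to0$ as $J\to0$, for each fixed $n$. Since $\E R\le2$, we have $\M_J[\Phi]=\E\Phi$ for $J\ge2$. The bound thus stops growing at two nats, and it covers deterministic encoders with infinite information.
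\item $G$ and $R$: The decoder enters only through the law of the loss in each class. Two decoders with the same range and variance of the loss can have very different bounds, because rare values of the loss cost more information per unit of probability.
\item Conditions \eqref{eq:range}: They are needed only for the converse. They hold for all $\delta\le1/20$ once $nP_{\min}\ge2.1$ and $J\ge0.55\log(20n)/n$. For example, $J\ge0.042$ suffices with $n=100$ and ten balanced classes.
\end{itemize}

We have not tried to optimize $C_0$. For large samples the constant can be found exactly. Let
\[
D(J):=\inf\big\{\E(F-\hat F)^2:\ \I(F;\hat F|Y)\le J\big\}
\]
be the conditional distortion-rate function \citep{gray} of the pointwise loss, the infimum being over real random variables $\hat F$ defined jointly with $(F,Y)$. Let $z_{\delta/2}$ be the upper $\delta/2$ quantile of the standard normal law.

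\begin{thm}[Exact asymptotic constant]\label{thm:exact}
If $\E F^2<\infty$, then for all $J\in[0,\infty]$ and $\delta\in(0,1)$,
\begin{equation}\label{eq:limit}
\lim_{n\to\infty}\sqrt n\;\worst(\delta,J)=z_{\delta/2}\sqrt{\Var(m(Y))+D(0)-D(J)} .
\end{equation}
Moreover,
\begin{equation}\label{eq:RD}
\tfrac18\,\M_J[G^2]\le D(0)-D(J)\le16\,\M_J[G^2].
\end{equation}
\end{thm}

We next evaluate $\Psi_n$ under common tail conditions.

\begin{cor}[Explicit rates]\label{cor:tails}
For every $b>0$,
\begin{equation}\label{eq:bern}
\Psi_n(\delta,J)\le2\sqrt{\frac{\M_J[(G\wedge b)^2]\,L_\delta}{n}}+\frac{bL_\delta}{n}+\frac{\E(G-b)_+}{\delta}.
\end{equation}
In particular, with $N:=\log(en/\delta)$:
\begin{enumerate}
\item[(a)] If $G\le B$, then $\Psi_n\le2B\sqrt{JL_\delta/n}+BL_\delta/n$.
\item[(b)] If $\alpha\in[1,2]$, $\nu>0$ and $\PP(G\ge t|Y=y)\le e^{1-(t/\nu)^\alpha}$ for all $t\ge0$ and $y$, then
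\[
\Psi_n\le2\nu\Big(\sqrt{JL_\delta N^{2/\alpha-1}/n}+L_\delta N^{1/\alpha}/n\Big).
\]
\item[(c)] If $p>2$ and $\E G^p<\infty$, then $\Psi_n\le2\|G\|_p\big(J^{1/2-1/p}\sqrt{L_\delta/n}+L_\delta(n/\delta)^{1/p}/n\big)$.
\item[(d)] The Bayes decoder $Q_{\hat Y|U}=P_{Y|U}$ always satisfies (b) with $\alpha=1$ and $\nu=\max\{1,\log(1/P_{\min})\}$.
\end{enumerate}
\end{cor}

The leading terms in (a), and in (b) with $\alpha=2$, can also be obtained from the classical sub-Gaussian change of measure. Case (d) gives the rate $\sqrt{J\log(n)/n}$, and the next example shows that its logarithm is necessary.

\begin{rem}[The factor $\sqrt{\log n}$ is sharp]
Let $U$ be uniform on $(0,1)$, let $Y$ be binary with $P_{Y|U}(1|u)=u$, and use the Bayes decoder. In both classes $\PP(F>t|Y)=e^{-2t}$, so $m\equiv1/2$ and $\Lambda_n=0$. Take $t=\frac14\log n$, $p=n^{-1/2}$ and $X=(Y,\mathbf 1\{F>t\})$, with the conditional law of $U$ given $X$ as encoder. Then $J=\I(X;U|Y)$ is the binary entropy of $p$, so $J\sim\frac12p\log n$. The loss $\ell$ takes two values at distance at least $t$, and the larger has probability $p$. By the central limit theorem for the binomial law,
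\[
\Quant_\delta(\gap)\ge(1-o(1))\,z_{\delta/2}\,t\sqrt{p/n}=(1-o(1))\,z_{\delta/2}\sqrt{\frac{J\log n}{8n}} .
\]
This has order $n^{-3/4}\log n$, so a remainder $\mathcal O(\log(n)/n)$ cannot absorb it.
\end{rem}

Finally we express the bound through the quantities in \eqref{eq:source}. Let $h$ be the Hellinger distance to the Bayes decoder,
\[
h^2:=\frac12\,\E\sum_{y}\Big(\sqrt{Q_{\hat Y|U}(y|U)}-\sqrt{P_{Y|U}(y|U)}\Big)^2 .
\]

\begin{cor}[Decoder efficiency]\label{cor:hell}
Suppose that $Q_{\hat Y|U}\ge\eta>0$ and $\I(X;U|Y)\le J$, where $J>0$. Put $B:=\log(1/\eta)$ and $J_1:=J\wedge1$. With probability at least $1-\delta$,
\begin{equation}\label{eq:hell}
\gap\le\Lambda_n(\delta/3)+17\Big[\sqrt{J_1}\Big(4+\log\frac{|\Y|}{J_1}\Big)+B\min\{\sqrt J,3h\}\Big]\sqrt{\frac{L_\delta}n}+\frac{6BL_\delta}{n}.
\end{equation}
Furthermore, $\Lambda_n(\delta/3)\le(4+\log|\Y|+3Bh)\sqrt{2L_\delta/n}+BL_\delta/n$.
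\end{cor}

Thus an inefficient decoder enlarges the within-class term of order $n^{-1/2}$ only when the encoder also keeps information beyond the label.

\begin{rem}[Comparison with \eqref{eq:source}]
The first term in the bracket increases with $J_1$. So for every $J$, the right side of \eqref{eq:hell} is at most a universal multiple of $(\log|\Y|+Bh)\sqrt{L_\delta/n}+BL_\delta/n$. Apply this to the quantized model, whose gap differs from $\gap$ by at most $2\epsilon(K)$. We have $B\sqrt{L_\delta}\le D_\delta$. If $\mathrm{Vol}(\mathcal U)\ge1$, the definition of $C_\delta$ in \citet{vera19} also gives $\sqrt{L_\delta}\log|\Y|\le C_\delta$. We recover \eqref{eq:source} up to a universal constant, with the term containing $r(K)\log n$ deleted.

The improvement is typically polynomial in $n$. Always $r(K)\ge K$, and $2\epsilon(K)\ge d/K$ if some $\ell(\cdot,y)$ takes all values in an interval of length $d$. When $\I(X;U)>0$, the right side of \eqref{eq:source} is then at least of order $n^{-1/4}\sqrt{\log n}$, while \eqref{eq:hell} has order $n^{-1/2}$.
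\end{rem}

\section{Results for Three Stochastic Encoders}\label{sec:enc}

We apply the bounds to the encoders that \citet{vera19} studied numerically. Let $\mathcal U\subseteq\mathbb R^{d}$ and take a soft-max decoder with weight vectors $v_y$, not all equal. The gradient of $-\log Q_{\hat Y|U}(y|u)$ in $u$ is an average of the vectors $v_{y'}-v_y$. Hence, with $\Gamma:=\max_{y,y'}\|v_y-v_{y'}\|_2$,
\begin{equation}\label{eq:lip}
G\le\Gamma\big(\|U\|_2+\E[\|U\|_2\,|\,Y]\big).
\end{equation}
Below, $\gamma$ is a vector of independent standard normal variables, independent of $(X,Y)$.

\subsection{Normal Encoder: Variational Classifier}

Let $U_j=\mu_j(X)+\sigma_j(X)\gamma_j$ with $\|\mu(x)\|_2\le a$ and $\|\sigma(x)\|_2\le a$. Here $\mathrm{Vol}(\mathcal U)=\infty$ and $\eta=0$, so \eqref{eq:source} does not apply. By \eqref{eq:lip} and Gaussian concentration, $\PP(G\ge\Gamma a(4+v)|Y)\le e^{-v^2/2}$ for $v\ge0$. Since $(4+v)^2\le25(1+v^2/2)$, Corollary~\ref{cor:tails}(b) holds with $\alpha=2$ and $\nu=5\Gamma a$. The information term has order $\Gamma a\sqrt{JL_\delta/n}$.

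\subsection{Log-Normal Encoder: Information Dropout}

Let $U_j=f_j(X)e^{\alpha_j(X)\gamma_j}$ with $f_j$ and $\alpha_j$ bounded. Again \eqref{eq:source} does not apply, and now $F$ may have no exponential moment. By \eqref{eq:lip} all moments of $G$ are finite. Corollary~\ref{cor:tails}(c) gives an information term of order $J^{1/2-\varepsilon}\sqrt{L_\delta/n}$ for every $\varepsilon\in(0,1/2)$, with a constant depending on $\varepsilon$ and on the parameters of the model.

\subsection{RBM Encoder: Binary Units}

For a restricted Boltzmann machine, $\mathcal U=\{0,1\}^d$. The constant $C_\delta$ in \eqref{eq:source} then exceeds $2^{d+1}/e$. In contrast, the loss is $\Gamma$-Lipschitz on a set of diameter $\sqrt d$, so Corollary~\ref{cor:tails}(a) holds with $B=\Gamma\sqrt d$.

\section{Summary and Concluding Remarks}\label{sec:conc}

We determined how much the mutual information between inputs and representations says about the testing gap of a given classifier. The answer is sharp up to a universal constant for every decoder in the range \eqref{eq:range}, and it is exact in the large-sample limit when the loss has finite variance. The information affects the order of the worst gap only when $\I(X;U|Y)$ is small. How fast the gap then decreases depends on the tails of the loss, through \eqref{eq:M}.

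The optimality is a worst-case statement over $\mathcal C(J)$, and a particular encoder may have a smaller gap. We do not claim that \eqref{eq:main} is sharp outside \eqref{eq:range}. The results concern a classifier chosen independently of the testing sample.

\appendix
\section*{Appendix}

\subsubsection*{Notation and conventions}

Logarithms are natural, and $[z]_b:=\max\{-b,\min\{z,b\}\}$. We write
\[
\bar F:=F-m(Y),\qquad Z:=\ell(X,Y)-m(Y)=\E[\bar F|X,Y],
\]
so that
\begin{equation}\label{eq:split}
\sum_{i=1}^n\big(\ell(X_i,Y_i)-\mathcal L\big)=\sum_{i=1}^n\big(m(Y_i)-\mathcal L\big)+\sum_{i=1}^nZ_i .
\end{equation}
A function $w$ as in \eqref{eq:M} is called \emph{admissible}. It satisfies $\E w\le J$ because $R\ge1$. The rank $T$ is a $p$-value, that is, $\PP(T\le t|Y=y)\le t$ for all $t\ge0$. Hence $T>0$ almost surely and $\E R\le2$. By comparing power series,
\begin{equation}\label{eq:cosh}
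a^2(\cosh z-1)\le\cosh(az)-1\qquad(a\ge1).
\end{equation}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

The standard facts that we use are collected in Appendix~\ref{app:aux}.

\subsection{The upper bound}

The first step is a Pinsker-type inequality that needs no exponential moment. Let $\kappa(r):=r\log r-r+1$.

\begin{lemma}\label{lem:cs}
Let $\mu$ be a probability measure and let $r$ be a probability density with respect to $\mu$. Let $T$ take values in $(0,1]$ with $\mu(T\le t)\le t$ for all $t\ge0$, and put
\[
R=\log(e/T),\qquad w=\min\{\kappa(r)/R,\ |r-1|/2\}.
\]
Then $\big(\int g\,(r-1)\,d\mu\big)^2\le16\int w\,g^2\,d\mu$ for every bounded measurable $g$.
\end{lemma}

\begin{proof}
Let $\rho:=(r-1)^2/\kappa(r)$, with $\rho:=2$ where $r=1$. We claim that
\begin{equation}\label{eq:rho}
\rho\log(\rho/2)\le2(r-1)_+ .
\end{equation}
Since $\kappa(1)=\kappa'(1)=0$ and $\kappa''(r)=1/r$, we have $\rho\le2\max\{1,r\}$. This proves \eqref{eq:rho} for $r\le1$. For $r>1$, the inequality $\log r\ge2(r-1)/(r+1)$ is equivalent to $\kappa(r)\ge\frac12(r-1)\log r$. It gives $\rho\log(\rho/2)\le\rho\log r\le2(r-1)$, as claimed.

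Apply Young's inequality $xy\le x\log x-x+e^y$ with $x=\rho/2$ and $y=R/2-1$. Together with \eqref{eq:rho}, it yields
\[
\rho R\le2\rho\log(\rho/2)+4e^{R/2-1}\le4(r-1)_++4e^{-1/2}T^{-1/2}.
\]
Now $\int(r-1)_+d\mu\le1$, $\int|r-1|d\mu\le2$ and $\int T^{-1/2}d\mu\le2$. Therefore
\[
\int_{\{r\ne1\}}\frac{(r-1)^2}{w}\,d\mu\le\int\big(\rho R+2|r-1|\big)d\mu\le4+8e^{-1/2}+4<16 .
\]
The Cauchy--Schwarz inequality finishes the proof.
\end{proof}

The second step averages these weights over the input, which produces an admissible function.

\begin{lemma}\label{lem:comp}
Let $\phi(z)=\varphi(z^2)$, where $\varphi$ is convex and nondecreasing on $[0,\infty)$ and $\varphi(0)=0$. Let $g=g(U,Y)$ be bounded and put $Z_g:=\E[g|X,Y]-\E[g|Y]$. If $\I(X;U|Y)\le J$, then
\[
\E\,\phi(Z_g/4)\le\M_J[\phi(g)].
\]
\end{lemma}

\begin{proof}
If $J=\infty$, the right side is $\E\phi(g)$. The claim then follows from Jensen's inequality, since $\phi$ is even and convex.

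Let $J<\infty$ and $\mu_y:=P_{U|Y=y}$. The law $P_{XU|Y=y}$ has a density $r(x,y,u)$ with respect to $P_{X|Y=y}\otimes\mu_y$. This density integrates to one in $u$ for almost every $x$, and in $x$ for almost every $u$. Also
\[
\I(X;U|Y)=\E\int\kappa(r(X,Y,u))\,\mu_Y(du),\qquad Z_g=\int g(u,Y)\big(r(X,Y,u)-1\big)\mu_Y(du).
\]
Let $w(x,y,\cdot)$ be the weight of Lemma~\ref{lem:cs} for $\mu_y$ and $r(x,y,\cdot)$. Then $(Z_g/4)^2\le\int wg^2\,d\mu_Y$. The measure $w\,d\mu_Y$ has mass at most one and $\varphi(0)=0$, so Jensen's inequality gives
\[
\phi(Z_g/4)\le\int w(X,Y,u)\,\phi(g(u,Y))\,\mu_Y(du).
\]
Taking expectations, $\E\phi(Z_g/4)\le\E[\bar w\,\phi(g)]$, where $\bar w(u,y):=\E[w(X,y,u)|Y=y]$. From $w\le(r+1)/2$ we get $\bar w\le1$. From $wR\le\kappa(r)$ we get $\E[\bar wR]\le J$. So $\bar w$ is admissible.
\end{proof}

The third step is concentration. Fix $\lambda,b>0$ and take $g=[\bar F]_b$, so that $|g|=G\wedge b$. Since $\E Z_g=0$, both numbers $\E e^{\pm\lambda Z_g/6}$ are at least one, and their sum is $2\E\cosh(\lambda Z_g/6)$. Use \eqref{eq:cosh} with $a=3/2$, and then Lemma~\ref{lem:comp} with $\phi(z)=\cosh(\lambda z)-1$:
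\begin{align*}
\E e^{\pm\lambda Z_g/6}&\le1+2\,\E[\cosh(\lambda Z_g/6)-1]\le1+\E[\cosh(\lambda Z_g/4)-1]\\
&\le1+\M_J[\cosh(\lambda(G\wedge b))-1].
\end{align*}
By Chernoff's bound, with probability at least $1-\delta/3$ the sample mean of $Z_g$ is, in absolute value, at most six times the sum of the first two terms in \eqref{eq:Psi}.

The remainder $Z-Z_g=\E[\bar F-g|X,Y]-\E[\bar F-g|Y]$ satisfies $\E|Z-Z_g|\le2\E(G-b)_+$. By Markov's inequality, with probability at least $1-\delta/3$ its sample mean is at most $6\E(G-b)_+/\delta$ in absolute value.

The label part of \eqref{eq:split} exceeds $n\Lambda_n(\delta/3)$ in absolute value with probability at most $\delta/3$. A union bound now gives an upper bound on $\Quant_\delta(\gap)$ for each pair $(\lambda,b)$. Taking the infimum proves \eqref{eq:main}. Its right side is the same for all models in $\mathcal C(J)$, so the first inequality in \eqref{eq:converse} follows too.

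\subsection{The converse}

Put $s:=n\worst(\delta,J)$, which is finite by the upper bound. We build models from auxiliary variables as follows. Given any $W$ defined jointly with $(U,Y)$, take $X=(Y,W)$ and let the encoder be the conditional law of $U$ given $(Y,W)$. This model induces $P_{UY}$, and
\begin{equation}\label{eq:realize}
\I(X;U|Y)=\I(W;U|Y),\qquad Z=\E[\bar F|Y,W].
\end{equation}
A constant $W$ shows that
\begin{equation}\label{eq:lab}
n\Lambda_n(\delta)\le s .
\end{equation}

The fourth step turns each $W$ into a symmetric random walk that is controlled by $s$.

\begin{lemma}\label{lem:sym}
If $\I(W;U|Y)\le2J$, there are i.i.d.\ symmetric variables $\xi_1,\dots,\xi_n$ such that
\[
\PP\Big(\Big|\sum_i\xi_i\Big|>4s\Big)\le4\delta,\qquad \PP(|\xi_1|\ge t)\ge\tfrac12\,\PP\big(|\E[\bar F|Y,W]|\ge t\big)\quad\text{for all }t>0 .
\]
\end{lemma}

\begin{proof}
Replace $W$ by an erasure symbol with probability $1/2$, independently of everything else. This halves the information, so the resulting model lies in $\mathcal C(J)$. In this model $Z=0$ upon erasure. By \eqref{eq:split} and \eqref{eq:lab}, $\PP(|\sum_iZ_i|>2s)\le2\delta$. Let $\xi_i=Z_i-Z_i'$, where the $Z'_i$ come from an independent sample. The first claim follows by a union bound. With probability $1/2$ exactly one of the two copies is erased, and then $|\xi_1|$ has the law of $|\E[\bar F|Y,W]|$. This gives the second claim.
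\end{proof}

The fifth step shows that every admissible function can be imitated by an encoder. By the randomized probability integral transform, we may assume that there is a variable $V$, uniform on $(0,1)$ given $Y$, with $\bar F=f_Y(V)$ almost surely. Here each $f_y$ is nonincreasing and $\int_0^1f_y=0$. All coins below are independent of $(U,Y,V)$.

\begin{lemma}\label{lem:shell}
For every admissible $w$ there is a countably valued $W$ with $\I(W;U|Y)\le J$ and
\[
\PP\big(|\E[\bar F|Y,W]|\ge t\big)\ge\tfrac18\,\E[w\,\mathbf 1\{G\ge t\}]\qquad\text{for all }t>0 .
\]
\end{lemma}

\begin{proof}
We construct $W$ in each class $y$. Until the last sentence, all probabilities are conditional on $Y=y$. For $k\ge0$ let
\[
A_k:=\{2^{-k-1}<T\le2^{-k}\},\qquad\omega_k:=\E[w\mathbf 1_{A_k}],\qquad g_k:=\max\{g\ge0:t_y(g)\ge2^{-k-1}\}.
\]
The maximum exists because $t_y$ is left-continuous and decreases from one to zero. We have $\omega_k\le2^{-k}$. On $A_k$ we have $G\le g_k$ and $R\ge1+k\log2$.

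One of the events $\{\bar F\ge g_k\}$ and $\{\bar F\le-g_k\}$ has probability at least $2^{-k-2}$. If the first does, let $E_k:=(2^{-k-3},2^{-k-2})$, on which $f_y\ge g_k$. Otherwise let $E_k:=(1-2^{-k-2},1-2^{-k-3})$, on which $f_y\le-g_k$. These intervals are disjoint.

Set $W=k$ if $V\in E_k$ and a coin with success probability $2^k\omega_k$ succeeds. In all other cases set $W=*$. Then $\PP(W=k)=\omega_k/8$. Given $W=k$, the variable $V$ is uniform on $E_k$, so $|\E[\bar F|W=k]|\ge g_k$. Consequently
\[
\PP\big(|\E[\bar F|W]|\ge t\big)\ge\frac18\sum_{k:\,g_k\ge t}\omega_k\ge\frac18\,\E[w\mathbf 1\{G\ge t\}].
\]
Let $p_*:=\PP(W=*)$. Given $W=*$, the density of $V$ is at most $1/p_*$. Also $p_*\log(1/p_*)\le1-p_*=\sum_k\omega_k/8$. By data processing,
\[
\I(W;U|Y=y)\le\I(W;V|Y=y)\le\sum_k\frac{\omega_k}8\big((k+3)\log2+1\big)\le\sum_k\omega_k(1+k\log2)\le\E[wR].
\]
Averaging over $y$ completes the proof.
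\end{proof}

From now on we assume \eqref{eq:range}. The sixth step bounds the first two terms of $\Psi_n$.

\begin{lemma}\label{lem:exp}
For every $b>0$, we have $\Psi_n(\delta,J)\le280(4s+b)/n+\E(G-b)_+/\delta$.
\end{lemma}

\begin{proof}
Let $\beta:=\log\frac1{16\delta}\ge\log\frac54$ and $\lambda:=\frac{\beta}{8(4s+b)}$. Fix an admissible $w$. Lemmas~\ref{lem:shell} and~\ref{lem:sym} give i.i.d.\ symmetric $\xi_i$ with $\PP(|\sum_i\xi_i|>4s)\le4\delta$ and
\begin{equation}\label{eq:dom}
\PP(|\xi_1|\ge t)\ge\tfrac1{16}\E[w\mathbf 1\{G\ge t\}]\qquad(t>0).
\end{equation}
Let $\Sigma:=\sum_i[\xi_i]_b$. Lemma~\ref{lem:aux}(ii) gives $\PP(|\Sigma|>4s)\le8\delta$. Lemma~\ref{lem:aux}(iii) then gives $\PP(|\Sigma|>k(4s+b))\le e^{-k\beta}$ for all integers $k\ge0$. Hence
\[
\E e^{4\lambda\Sigma}\le\sum_{k\ge0}e^{(k+1)\beta/2}e^{-k\beta}=\frac{e^{\beta/2}}{1-e^{-\beta/2}}\le\frac{10}{4\sqrt\delta}\le\frac1\delta .
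\]
On the other hand, by symmetry, \eqref{eq:cosh} with $a=4$, and \eqref{eq:dom},
\[
\E e^{4\lambda\Sigma}=\big(\E\cosh(4\lambda(|\xi_1|\wedge b))\big)^n\ge\big(1+\E[w\,(\cosh(\lambda(G\wedge b))-1)]\big)^n .
\]
Since $\lambda$ does not depend on $w$, we may take the supremum over $w$. The first two terms in \eqref{eq:Psi} therefore add up to at most $\log(6/\delta^2)/(\lambda n)$. Finally, $\log(6/\delta^2)=2\beta+\log1536\le35\beta$.
\end{proof}

The seventh step treats the truncated tail. A loss value may be too rare to appear in $n$ draws of $U$ and still affect the gap, because $\ell$ averages over the encoder. The next proof exploits this averaging.

\begin{lemma}\label{lem:tail}
For every $b>4s$, we have $\E(G-b)_+\le84\,b\,\delta/n$.
\end{lemma}

\begin{proof}
Let $\tau:=21\delta/n$, so that $\tau\le P_{\min}/2$. The functions
\[
H_y^+(t):=\int_0^tf_y,\qquad H_y^-(t):=-\int_{1-t}^1f_y
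\]
are continuous and concave on $[0,1]$ and vanish at both ends. Define
\[
a_y:=\max\big\{t\in[0,\tfrac12]:\max\{H_y^+(t),H_y^-(t)\}\ge bt\big\},\qquad\bar a:=\sum_yP_Y(y)\,a_y .
\]

We first show that $\bar a<\tau$. Suppose not. For each $y$ with $a_y>0$, choose an end interval $E_y$ of $(0,1)$, of length $a_y$, on which the average of $f_y$ has absolute value at least $b$. Let $E_y$ be empty if $a_y=0$. Set $W=1$ if $V\in E_Y$ and a coin with success probability $\tau/\bar a$ succeeds, and $W=0$ otherwise. Then $\PP(W=1)=\tau$, and $|\E[\bar F|Y,W]|\ge b$ on $\{W=1\}$. The information is at most the entropy of $W$, so by \eqref{eq:range},
\[
\I(W;U|Y)\le\tau\log(e/\tau)\le\frac{21\delta}n\log\frac n\delta\le2J .
\]
The variables of Lemma~\ref{lem:sym} thus satisfy $\PP(|\xi_i|>4s)\ge\tau/2$. Lemma~\ref{lem:aux}(i) gives
\[
1-e^{-10.5\,\delta}\le\PP\big(\max_i|\xi_i|>4s\big)\le8\delta .
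\]
This is false for $0<\delta\le1/20$. Indeed the left side is concave in $\delta$, vanishes at zero, and exceeds $0.408$ at $\delta=1/20$. Hence $\bar a<\tau$.

It follows that $a_y<1/2$ for every $y$. Let $H$ be either of $H_y^\pm$. By the definition of $a_y$, we have $H(t)<bt$ on $(a_y,1/2]$. This extends to $(a_y,1]$ because $H(t)/t$ is nonincreasing. By continuity, $H(a_y)\le ba_y$. For $t\le a_y$, concavity and $H(1)=0$ give
\[
H(t)\le\frac{1-t}{1-a_y}H(a_y)\le2ba_y .
\]
Therefore $\E[(\pm\bar F-b)_+|Y=y]=\max_{t\in[0,1]}\{H_y^\pm(t)-bt\}\le2ba_y$. Adding the two signs and averaging over $y$ gives $\E(G-b)_+\le4b\tau$.
\end{proof}

The last step changes the confidence level of the label term.

\begin{lemma}\label{lem:label}
$\Lambda_n(\delta/3)\le19\,\Lambda_n(\delta)$.
\end{lemma}

\begin{proof}
Let $a:=n\Lambda_n(\delta)$, $\Delta:=\max_ym(y)-\min_ym(y)$ and $\Sigma:=\sum_i(m(Y_i)-\mathcal L)$. Let $\Sigma'$ be an independent copy built from labels $Y_i'$, and put $\xi_i:=m(Y_i)-m(Y_i')$. Then $\PP(|\sum_i\xi_i|>2a)\le2\delta$.

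Whatever the value of $Y'_i$, one of the two extreme values of $m$ is at distance at least $\Delta/2$ from $m(Y_i')$. So $\PP(|\xi_i|\ge\Delta/2)\ge P_{\min}$. If $\Delta>4a$, Lemma~\ref{lem:aux}(i) would give $1-e^{-42\delta}\le4\delta$, which is false for $\delta\le1/20$. Thus $|\xi_i|\le4a$, and Lemma~\ref{lem:aux}(iii) with $k=3$ gives
\[
(1-\delta)\,\PP(|\Sigma|>19a)\le\PP(|\Sigma|>19a,\ |\Sigma'|\le a)\le\PP(|\Sigma-\Sigma'|>18a)\le(4\delta)^3 .
\]
It remains to note that $(4\delta)^3/(1-\delta)\le\delta/3$ for $\delta\le1/20$.
\end{proof}

Let $b\downarrow4s$ in Lemmas~\ref{lem:exp} and~\ref{lem:tail}. This gives $\Psi_n(\delta,J)\le(2240+336)s/n=2576\,s/n$. With Lemma~\ref{lem:label} and \eqref{eq:lab},
\[
\Lambda_n(\delta/3)+6\Psi_n(\delta,J)\le(19+6\cdot2576)\,\frac sn\le16000\,\worst(\delta,J).
\]
Theorem~\ref{thm:main} is proved.\qed

\begin{rem}
The converse uses only countable input alphabets. Consider any testing law with label marginal $P_Y$ in which $X$ has no atoms and determines $Y$. Each class can be cut into pieces with the required probabilities, and the encoder can be taken constant on each piece. So \eqref{eq:converse} remains true when such a testing law is fixed and only the encoder varies.
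\end{rem}

\begin{rem}
Several ideas above have precedents. The Cauchy--Schwarz route to weighted Pinsker inequalities appears in \citet{bolley}. The use of quantile functions in place of moment conditions follows the covariance inequality of \citet{rio} for mixing coefficients. For a single known law, \citet{hahn} and \citet{hms} showed that truncated exponential bounds are sharp, and Lemma~\ref{lem:exp} follows the method of the latter. \citet{weidmann} bounded distortion-rate functions from above by classifying samples by magnitude, which is related to Lemma~\ref{lem:shell}. What we add is the functional \eqref{eq:M}, its two-sided relation with mutual information in Lemmas~\ref{lem:comp} and~\ref{lem:shell}, and the treatment of the tail in Lemma~\ref{lem:tail}.
\end{rem}

\section{Proofs of the Other Results}

\subsection{Proof of Theorem~\ref{thm:exact}}

By orthogonality, $\Var(\ell)=\Var(m(Y))+\E Z^2$ and $\E Z^2=\E G^2-\E(F-\ell)^2$. Also $D(0)=\E G^2$, because $m(Y)$ is the best estimate that is conditionally independent of $F$ given $Y$.

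For a model in $\mathcal C(J)$, data processing gives $\I(F;\ell|Y)\le J$, so $\E(F-\ell)^2\ge D(J)$. Conversely, take a feasible $\hat F$, generated from $(F,Y)$ with independent randomness, and use $W=\hat F$ in \eqref{eq:realize}. Then $\I(W;U|Y)=\I(\hat F;F|Y)\le J$ and $\E(F-\ell)^2\le\E(F-\hat F)^2$. We conclude that
\begin{equation}\label{eq:supvar}
\sup_{\mathcal C(J)}\E Z^2=D(0)-D(J).
\end{equation}
Lemma~\ref{lem:shell} now gives the lower bound in \eqref{eq:RD}. For the upper bound, apply Lemma~\ref{lem:comp} with $\phi(z)=z^2$ and $g=[\bar F]_b$, and note that $Z_g\to Z$ in $L^2$ as $b\to\infty$.

Let $v^\star:=\Var(m(Y))+D(0)-D(J)$. By \eqref{eq:supvar}, this is the supremum of $\Var(\ell)$ over $\mathcal C(J)$. The central limit theorem for each fixed model gives $\liminf_n\sqrt n\,\worst\ge z_{\delta/2}\sqrt{v^\star}$.

For the other direction, choose for each $n$ a model whose quantile is within $1/n$ of $\worst$, and let $\ell_n$ be its loss. Each $\ell_n^2$ is bounded by a conditional expectation of $F^2$, and the law of $F$ is the same in all models. So the family $(\ell_n^2)$ is uniformly integrable. Every subsequence has a further subsequence along which $\Var(\ell_n)\to v\le v^\star$. Along it, $\sqrt n\,\gap$ converges in law to $|\mathcal N(0,v)|$, by Lindeberg's theorem if $v>0$ and by Chebyshev's inequality if $v=0$. Its quantile then converges to $z_{\delta/2}\sqrt v\le z_{\delta/2}\sqrt{v^\star}$. This proves \eqref{eq:limit}.\qed

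\subsection{Proof of Corollary~\ref{cor:tails}}

Write $M:=\M_J[(G\wedge b)^2]$ and choose $1/\lambda=b+\sqrt{nM/L_\delta}$. Then $\lambda b\le1$. Since $\cosh z-1\le z^2$ on $[0,1]$, the first term in \eqref{eq:Psi} is at most $\lambda M\le\sqrt{ML_\delta/n}$. The second term equals $bL_\delta/n+\sqrt{ML_\delta/n}$. This proves \eqref{eq:bern}. In the four cases we may assume that $G$ is not almost surely zero, since otherwise $\Psi_n=0$.

(a) Take $b=B$ and use $\E w\le J$.

(b) The hypothesis gives $R\ge(G/\nu)^\alpha$. Hence $(G\wedge b)^2\le b^{2-\alpha}\nu^\alpha R$ and $M\le b^{2-\alpha}\nu^\alpha J$. Take $b=\nu N^{1/\alpha}$. The substitution $v=(t/\nu)^\alpha$, with $N\ge1$, gives
\[
\E(G-b)_+\le\int_b^\infty e^{1-(t/\nu)^\alpha}dt\le\nu\int_N^\infty e^{1-v}dv=\frac{\nu\delta}n .
\]
Insert both estimates in \eqref{eq:bern} and use $L_\delta N^{1/\alpha}\ge1$.

(c) H\"older's inequality gives $M\le\|G\|_p^2J^{1-2/p}$. For $b=\|G\|_p(n/\delta)^{1/p}$ we have $\E(G-b)_+\le\E G^p/b^{p-1}=b\delta/n$. Insert these in \eqref{eq:bern}.

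(d) By Bayes' rule, $\E[e^F|Y=y]\le1/P_Y(y)\le e^\nu$. Jensen's inequality gives $0\le m(y)\le\nu$. For $t\le\nu$ the required tail bound is trivial. For $t>\nu$, the event $G\ge t$ implies $F\ge t$, which has conditional probability at most $e^{\nu-t}\le e^{1-t/\nu}$.\qed

\subsection{Proof of Corollary~\ref{cor:hell}}

Let $F_0:=-\log P_{Y|U}(Y|U)$ and $A:=\{F>F_0+2\}$. On $A$ we have $Q_{\hat Y|U}<e^{-2}P_{Y|U}$. Hence $2h^2\ge(1-e^{-1})^2\,\PP(A)$, and so $\PP(A)\le6h^2$. Moreover,
\[
\PP(F_0>t)=\E\sum_yP_{Y|U}(y|U)\,\mathbf 1\{P_{Y|U}(y|U)<e^{-t}\}\le|\Y|e^{-t}.
\]
The decreasing rearrangement of $F_0$ at $v\in(0,1)$ is therefore at most $\log(|\Y|/v)$. For every random variable $w\in[0,1]$ with $\E w\le J$, it follows that
\begin{align*}
\E[wF^2]&\le\int_0^{J_1}\Big(2+\log\frac{|\Y|}v\Big)^2dv+B^2\,\E[w\mathbf 1_A]\\
&\le J_1\Big(4+\log\frac{|\Y|}{J_1}\Big)^2+B^2\min\{J,6h^2\}=:\Theta(J).
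\end{align*}
Since $F$ and $m$ are nonnegative, $G^2\le F^2+m(Y)^2$. By Jensen's inequality, $\E[w\,m(Y)^2]\le\E\big[\E[w|Y]\,F^2\big]$. Applying the last display to $w$ and to $\E[w|Y]$ gives $\M_J[G^2]\le2\Theta(J)$. As $G\le B$, inequality \eqref{eq:hell} follows from \eqref{eq:main} and \eqref{eq:bern} with $b=B$, using $12\sqrt2<17$.

Finally, $\Var(m(Y))\le\E F^2\le\Theta(1)\le(4+\log|\Y|+3Bh)^2$. Lemma~\ref{lem:bernstein} with $x=L_\delta$ gives the bound on $\Lambda_n(\delta/3)$.\qed

\section{Auxiliary Results}\label{app:aux}

\begin{lemma}[Sums of symmetric variables]\label{lem:aux}
Let $\xi_1,\dots,\xi_n$ be i.i.d.\ symmetric real variables with partial sums $\Sigma_j$, and let $t,b\ge0$.
\begin{enumerate}
\item[(i)] Both $\PP(\max_j|\Sigma_j|>t)$ and $\PP(\max_i|\xi_i|>t)$ are at most $2\PP(|\Sigma_n|>t)$.
\item[(ii)] $\PP(|\sum_i[\xi_i]_b|>t)\le2\PP(|\Sigma_n|>t)$.
\item[(iii)] If $|\xi_i|\le b$, then $\PP(|\Sigma_n|>k(t+b))\le(2\PP(|\Sigma_n|>t))^k$ for all integers $k\ge1$.
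\end{enumerate}
\end{lemma}

Part (i) is L\'evy's inequality \citep[Proposition~2.3]{lt}. Part (ii) is the contraction principle \citep[Theorem~4.4]{lt}, applied conditionally on $(|\xi_i|)_i$. Part (iii) is the classical stopping argument of Kahane and Hoffmann-J{\o}rgensen, which goes as follows. At the first time that $|\Sigma_j|>t$, we have $|\Sigma_j|\le t+b$. Restarting the walk there gives
\[
\PP\big(\max_j|\Sigma_j|>k(t+b)\big)\le\PP\big(\max_j|\Sigma_j|>t\big)\,\PP\big(\max_j|\Sigma_j|>(k-1)(t+b)\big),
\]
and one concludes by induction and part (i).

\begin{lemma}[Bernstein's inequality, {\citealp[Theorem~2.10]{blm}}]\label{lem:bernstein}
Let $\zeta_1,\dots,\zeta_n$ be i.i.d.\ and centered, with $|\zeta_i|\le B$ and variance at most $v$. For every $x>0$,
\[
\PP\Big(\Big|\frac1n\sum_i\zeta_i\Big|>\sqrt{\frac{2vx}n}+\frac{Bx}{3n}\Big)\le2e^{-x}.
\]
\end{lemma}

\end{document}
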